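# Localisation from Bounded Mean Eigenvector Overlaps in Gaussian non-Hermitian Power-Law Banded Matrices with $p>1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvector overlaps of a non-Hermitian Hamiltonian are the same in every orthonormal basis, whereas localisation refers to a particular one. The overlaps have nevertheless been seen to change sharply at a localisation transition. We ask whether they can certify localisation on their own. We consider non-Hermitian power-law banded random matrices with Gaussian Hermitian hopping of size $r^{-p}$, $p>1/2$, and complex on-site energies with a smooth, rapidly decaying, everywhere positive density. At any disorder strength, we prove that if the mean self-overlap stays bounded as the size $N$ grows, then all but an arbitrarily small fraction of the eigenvectors are localised on a length independent of $N$. If it grows at most as $N^\gamma$ with $\gamma<\min(2p-1,1)$, the Green's function is still typically confined to $o(N)$ sites. Through the overlap sum rule, these results give thresholds for the small-spacing exponent of the off-diagonal eigenvector correlations.

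---

Localisation is usually diagnosed through the spatial profile of eigenvectors or the statistics of eigenvalues. Non-Hermitian systems offer a third diagnostic, because their eigenvectors are not orthogonal. Chalker and Mehlig [1] introduced the overlaps that measure this. For mean-field ensembles, rigorous upper and lower bounds [2–4] and universality of the self-overlap [5] are now known. Overlaps have recently also been studied across symmetry classes [6] and for Gaussian block band matrices [7].

Their relation to localisation is much less understood. De Tomasi and Khaymovich [8] found that complex on-site disorder can localise power-law banded random matrices for $1/2<p<1$, where the Hermitian ensemble is expected to be delocalised [9,10]. Ghosh, Kulkarni and Roy [11] computed the overlaps across this transition. Their off-diagonal correlation behaves as $-|\Omega|^{-\nu}$ at small eigenvalue spacing $\Omega$, with $\nu\approx3$, $1.5$ and $0$ in the delocalised, critical and localised regimes. They explained the two phases by starting from a description of the eigenvectors and deducing the overlaps.

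Using the overlaps as a diagnostic requires the opposite implication, which to our knowledge has not been examined. *Do small overlaps force localisation?* No deterministic argument can show this, since a unitary change of basis can spread out the eigenvectors without changing any overlap. The implication also says something specifically non-Hermitian, since a Hermitian matrix has trivial overlaps in every phase.

We prove the implication for $p>1/2$, with Gaussian hopping and a smooth, positive on-site density. We also bound the range of the Green's function when the overlaps grow with $N$. The arguments use no expansion in the disorder strength, so they apply arbitrarily close to the transition.

We begin with the definitions. Let $H$ be an $N\times N$ matrix, $N\ge3$, with eigenvalues $z_\alpha$ and biorthonormal eigenvectors $\langle L_\alpha|$, $|R_\alpha\rangle$. Put

$$P_\alpha=|R_\alpha\rangle\langle L_\alpha|,\qquad O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle,\qquad G(z)=(z-H)^{-1}.$$

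With $\mathbb E$ the disorder average, the diagonal and radial off-diagonal correlations of Ref. [11] are

$$O^{\rm d}(z)=\frac1N\mathbb E\sum_\alpha O_{\alpha\alpha}\,\delta(z-z_\alpha),\qquad \tilde O(\omega)=\frac1N\mathbb E\sum_{\alpha\ne\beta}O_{\alpha\beta}\,\delta(\omega-|z_\alpha-z_\beta|).$$

Since $\sum_\beta O_{\alpha\beta}=1$, the mean self-overlap is

$$\bar O=\int O^{\rm d}(z)\,d^2z=1-\int_0^\infty\tilde O(\omega)\,d\omega. \tag{1}$$

We measure localisation on an integer length $\ell\ge1$ by

$$t_\ell(\psi,x)=\frac{\sum_{|y-x|\ge\ell}|\psi_y|^2}{\|\psi\|^2},\qquad S_\ell(\alpha)=\min_x\frac{t_\ell(R_\alpha,x)+t_\ell(L_\alpha,x)}2 .$$

Thus $S_\ell(\alpha)$ is small when both eigenvectors have nearly all their weight in one window of fewer than $2\ell$ sites.

The ensemble is

$$H_{mn}=\epsilon_n\delta_{mn}+\sigma_{|m-n|}\,g_{mn},\qquad \sigma_r=[2(r^2+b^2)]^{-p/2}\ \ (r\ge1),\qquad \sigma_0=0, \tag{2}$$

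with $p>1/2$. The $g_{mn}=\overline{g_{nm}}$, $m>n$, are independent standard complex Gaussians. The $\epsilon_n$ are independent of them and of each other, and have a strictly positive Schwartz density $\rho$ on $\mathbb C$. Examples are a Gaussian of any width, or a box smoothed by an arbitrarily narrow Gaussian. The sharp box distributions simulated in Refs. [8,11] are not covered. Constants $C,c$ may depend on $p,b,\rho$ and other fixed parameters, but never on $N$, $z$ or $\ell$.

**Theorem 1.** *Consider the ensemble (2) and an open set $U\subset\mathbb C$. Suppose that $\int_UO^{\rm d}\,d^2z\le M$ along a sequence of sizes $N$. Then, along that sequence and for every compact $K\subset U$,*

$$\lim_{\ell\to\infty}\ \sup_N\ \frac1N\,\mathbb E\sum_{z_\alpha\in K}S_\ell(\alpha)=0. \tag{3}$$

*If $\bar O$ is bounded, the same holds with the sum over all eigenvalues.*

The second result holds at each finite size. Let $e_x$ be the basis vector at site $x$.

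**Theorem 2.** *Consider the ensemble (2) and fix $0<\eta<\min(2p-1,1)$. For all $N$, $z$ and $\ell$,*

$$\frac1N\sum_x\mathbb E\sqrt{t_\ell(G(z)e_x,x)}\le C\sqrt{\frac{1+O^{\rm d}(z)}{\ell^{\,\eta}}}. \tag{4}$$

*The same bound holds for the rows of $G$.*

The range of the Green's function is therefore at most of order $(1+O^{\rm d})^{1/\eta}$. For $p<1$, a Green's function that extends over the whole sample requires $O^{\rm d}\ge N^{2p-1-o(1)}$. Heuristically, this is a Thouless criterion [12]. The longest bonds shift an eigenvalue by about $N^{-p}\sqrt{O_{\alpha\alpha}}$, and this shift must reach the level spacing $N^{-1/2}$.

Theorem 1 has a partial converse, which shows that most localised eigenvectors have bounded overlaps.

**Proposition 3.** *For the ensemble (2),*

$$\frac1N\mathbb E\sum_{\alpha:\,S_\ell(\alpha)\le1/4}O_{\alpha\alpha}\,\delta(z-z_\alpha)\le C\ell^{2p+1}.$$

Through Eq. (1), the theorems constrain the exponent $\nu$.

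**Corollary 4.** *For the ensemble (2), suppose that $\int_1^\infty|\tilde O|\,d\omega$ is bounded in $N$.*

*(a) If $|\tilde O(\omega)|\le C\omega^{-\nu}$ for $\omega\le1$, with $\nu<1$, then (3) holds for the whole spectrum.*

*(b) Suppose that $|\tilde O(\omega)|\le C(\omega+N^{-1/2})^{-\nu}$ for $\omega\le1$, with $1<\nu<\min(4p-1,3)$. Then for some $\delta>0$ and $\ell=\lceil N^{1-\delta}\rceil$, the left side of (4), integrated over any bounded set of $z$, tends to zero.*

In case (a), $\bar O$ is bounded. In case (b), $\bar O\le CN^{(\nu-1)/2}$, and we apply (4) with $\eta>(\nu-1)/2$ and the Cauchy–Schwarz inequality. At $p=0.7$ the threshold in (b) is $1.8$, above the critical value $1.5$ reported there for box-distributed entries [11]. In the ensemble (2), a law with exponent $1.5$ that is cut off at the level spacing and persists to large $N$ would confine the Green's function to a vanishing fraction of the sample.

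We now turn to the proofs. Fix a site $x$. Let $j$ be column $x$ of the hopping matrix. Let $\Gamma(z)$ be the resolvent of $H$ with site $x$ deleted, extended by zero. The quantities

$$u=e_x+\Gamma j,\qquad v=e_x^T+j^\dagger\Gamma,\qquad \zeta=z-j^\dagger\Gamma j$$

do not depend on $\epsilon_x$. The Schur complement formula and the resolvent identity give

$$G=\Gamma+\frac{uv}{\zeta-\epsilon_x},\qquad \zeta(z)-\zeta(w)=(z-w)\,v(w)u(z). \tag{5}$$

Almost surely, the eigenvalues of $H$ are simple and differ from those of the minor. Indeed, the relevant discriminant and resultant are polynomials that are nonzero for a Hermitian nearest-neighbour chain with endpoint $x$. The eigenvalues are then the solutions of $\zeta(z)=\epsilon_x$, and $P_\alpha=uv/\zeta'$ there, with $\zeta'=vu$. Changing variables from $\epsilon_x$ to $z$ gives

$$\mathbb E_{\epsilon_x}\sum_\alpha\Phi(z_\alpha)=\int\Phi(z)\,\rho(\zeta)\,|\zeta'|^2\,d^2z \tag{6}$$

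for any nonnegative or integrable $\Phi$ that does not depend on $\epsilon_x$. This is the planar analogue of the spectral averaging used by Simon and Wolff [13].

Let $\mathbf E$ and $\mathbf P$ include an average over a uniformly random site $x$. A subscript $U$ adds an average over uniform $z\in U$. Since $O_{\alpha\alpha}=\sum_x\|P_\alpha e_x\|^2$, Eq. (6) yields

$$O^{\rm d}(z)=\mathbf E\,\rho(\zeta)\|u\|^2=\mathbf E\,\rho(\zeta)\|v\|^2. \tag{7}$$

We use this to define the density at every $z$. The second equality holds because $H^T$ has the law of $H$. The same symmetry transfers all estimates from columns to rows.

Write $\langle w\rangle=(1+|w|^2)^{1/2}$, and set

$$\chi_x=\|Ge_x\|^2,\qquad h=h_x(z)=\frac{\|u\|^2+\|v\|^2}{\langle\zeta\rangle^2}.$$

It is standard that the overlaps can be read off from the extreme tail of the resolvent [2]. We need the reverse, namely that they control this tail at every level.

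**Lemma 5.** *For the ensemble (2), all $z$ and all $\lambda>0$,*

$$\mathbf P(\chi_x>\lambda)\le C\,\frac{1+O^{\rm d}(z)}\lambda. \tag{8}$$

*If $U$ is bounded and open and $\int_UO^{\rm d}\le M$ along a sequence of sizes, then along a subsequence*

$$\lim_{\lambda\to\infty}\limsup_N\ \lambda\,\mathbf P_U(h>\lambda)=0, \tag{9}$$

$$\lim_{\lambda_0\to\infty}\ \sup_\lambda\ \limsup_N\ \mathbf E_U\big[\rho(\zeta)\|u\|\|v\|;\ \lambda_0\le h\le\lambda\big]=0. \tag{10}$$

The Supplementary Material proves Lemma 5 and Proposition 3, and shows that the integrals in (1) converge absolutely.

*Proof of Theorem 2.* Cut the chain between sites $k\ge x$ and $k+1$, and let $\Pi$ project on the sites beyond $k$. Let $J$ be the part of the hopping that crosses the cut, and let $J'$ be an independent copy. Following the rotation argument of Maurey and Pisier [14], define $H_\theta$ by replacing $J$ with $J\cos\theta+J'\sin\theta$. For each $\theta$, the pair $(H_\theta,\partial_\theta H_\theta)$ has the law of $(H,J')$.

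Almost surely $z-H_\theta$ is invertible for all $\theta\in[0,\pi]$. This follows by induction on the leading principal minors. If one never vanishes, the next can vanish only when the new $\epsilon_n$ lies on a smooth curve.

Let $\psi=Ge_x/\|Ge_x\|$. Reversing the sign of $J$ conjugates $H$ by $1-2\Pi$, so $\psi_\pi=(1-2\Pi)\psi_0$. Also $\|\partial_\theta\psi\|\le\|G(\partial_\theta H)\psi\|$. Integrating over $\theta$ and averaging over $J'$ gives

$$\mathbb E\|\Pi\psi\|\le\frac\pi2\,\mathbb E\Big(\sum_{m,n}\sigma_{|m-n|}^2|\psi_m|^2\chi_n\Big)^{1/2}, \tag{11}$$

where $m$ and $n$ lie on opposite sides of the cut.

Let $d_m=|m-k-\tfrac12|+\tfrac12$. For such pairs $|m-n|\ge\max(d_m,d_n)$, so $\sigma^2_{|m-n|}\le d_m^{-\eta}d_n^{\eta-2p}$. The sum in (11) is thus at most $VZ$, where

$$V=\sum_m|\psi_m|^2d_m^{-\eta},\qquad Z=\sum_nd_n^{\eta-2p}\chi_n .$$

Let $\mathrm{Av}=(N\ell)^{-1}\sum_{x\le N-\ell}\sum_{k=x}^{x+\ell-1}\mathbb E$, and fix $1<q<1/\eta$. Convexity gives $V^q\le\sum_m|\psi_m|^2d_m^{-\eta q}$. Since $\psi$ does not depend on $k$, it follows that $\mathrm{Av}\,V^q\le C\ell^{-\eta q}$.

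The variable $Z$ does not depend on $x$, and $2p-\eta>1$. By the summation inequality (S2) below, $Z$ obeys the tail bound (8) when $k$ is uniform. Hence $\mathrm{Av}\,Z^s\le C(1+O^{\rm d})^s$ for $s=q/(2q-1)<1$. As $1/q+1/s=2$, Hölder's inequality gives

$$\mathrm{Av}\sqrt{VZ}\le C\ell^{-\eta/2}(1+O^{\rm d})^{1/2}.$$

For each of these cuts, $\|\Pi\psi\|$ bounds the norm of $\psi$ on the sites $y\ge x+\ell$. The sites $y\le x-\ell$ are treated by reflection. ∎

Theorem 2 does not by itself localise all eigenvectors. It concerns a typical realisation at fixed $z$, and the factor $|\zeta'|^2$ in (6) can be huge on a tiny set. Extended states could hide there, for instance on a curve, as in the Hatano–Nelson model [15]. We exclude this by Lipschitz truncation, a method from the theory of Sobolev spaces [16].

*Proof of Theorem 1.* We may take $U$ bounded. Recall that $S_\ell$ decreases with $\ell$ and vanishes for $\ell\ge N$. If (3) failed, there would therefore be a sequence of sizes along which the average in (3) has a lower limit at least $c>0$ for every fixed $\ell$. Pass to a subsequence satisfying (9) and (10).

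Choose $f\in C_c^\infty(U)$ with $0\le f\le1$ and $f=1$ on $K$. Write $\mathsf E[\Phi_\alpha]=N^{-1}\mathbb E\sum_\alpha f(z_\alpha)\Phi_\alpha$, so that $\mathsf E[1]\le\mathsf E[O_{\alpha\alpha}]\le M$. For $\lambda\ge1$, define

$$D_\alpha=\sum_x(P_\alpha)_{xx}\,\mathbb 1[h_x(z_\alpha)>\lambda].$$

This is the part of $\operatorname{Tr}P_\alpha=1$ carried by sites with large $h$. We first show that its signed average is small.

Let $\mathcal C(w)=\int\rho(\epsilon)(w-\epsilon)^{-1}d^2\epsilon$. Then $\bar\partial\mathcal C=\pi\rho$, and $\partial\mathcal C$ is the Cauchy transform of a Schwartz function of integral zero. Hence $|\nabla\mathcal C|\le C\langle w\rangle^{-2}$, so $\mathcal C$ is Lipschitz on the Riemann sphere. The function $F=\mathcal C\circ\zeta$ is bounded and locally Lipschitz, and $\bar\partial F=\pi\rho(\zeta)\overline{\zeta'}$. By (5),

$$|F(z)-F(w)|\le\frac{C|\zeta(z)-\zeta(w)|}{\langle\zeta(z)\rangle\langle\zeta(w)\rangle}\le C|z-w|\sqrt{h(z)h(w)}.$$

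Thus $F$ is $C\lambda$-Lipschitz on $E=\{z\in U:h\le\lambda\}$. Extend it from $E$ to a $C\lambda$-Lipschitz function $\tilde F$ on $\mathbb C$ with $|\tilde F|\le C$. The derivatives of $F$ and $\tilde F$ agree almost everywhere on $E$. Integration by parts then gives

$$\Big|\int_{U\setminus E}f\,\bar\partial F\Big|=\Big|\int_{U\setminus E}\big[f\,\bar\partial\tilde F-(F-\tilde F)\,\bar\partial f\big]\Big|\le C\lambda\,|U\setminus E|.$$

Since $(P_\alpha)_{xx}=1/\zeta'$, Eq. (6) turns this into

$$|\mathsf E[D_\alpha]|\le C\lambda\,\mathbf P_U(h>\lambda). \tag{12}$$

It remains to rule out cancellations between eigenvalues. Fix $1\le\lambda_0<\lambda$, and let $\mathcal A$ be the set of $\alpha$ with $h_x(z_\alpha)\le\lambda_0$ for some $x$. On $\{h\le\lambda_0\}$ we have $\rho(\zeta)|\zeta'|^2\le\rho(\zeta)\langle\zeta\rangle^4\lambda_0^2\le C\lambda_0^2$. Moreover, $u$ and $v$ are proportional to column and row $x$ of $G$. So (6) and Theorem 2 give

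$$\mathsf E[\mathbb 1_{\mathcal A}S_\ell]\le C\lambda_0^2\,\mathbf E_U[t_\ell(u,x)+t_\ell(v,x)]\le C\lambda_0^2\ell^{-\eta/2}. \tag{13}$$

Let $\hat R,\hat L$ be the eigenvectors normalised to unit length. Then $|(P_\alpha)_{xx}|=\sqrt{O_{\alpha\alpha}}\,|\hat R_x\hat L_x|$ and $h_x(z_\alpha)\le|\hat R_x|^{-2}+|\hat L_x|^{-2}$. Every site that contributes to $D_\alpha$ therefore has $|\hat R_x\hat L_x|<\sqrt{2/\lambda}$. Separating the sites inside and outside the window that defines $S_\ell$ gives

$$|D_\alpha|\le\sqrt{O_{\alpha\alpha}}\,\big(S_\ell(\alpha)+3\ell\lambda^{-1/2}\big).$$

By the Cauchy–Schwarz inequality and (13),

$$\mathsf E[\mathbb 1_{\mathcal A}|D_\alpha|]\le C\lambda_0\ell^{-\eta/4}+C\ell\lambda^{-1/2}. \tag{14}$$

For $\alpha\notin\mathcal A$, only sites with $\lambda_0<h\le\lambda$ contribute to $1-D_\alpha$. By (6),

$$\mathsf E[\mathbb 1_{\mathcal A^c}|1-D_\alpha|]\le C\,\mathbf E_U\big[\rho(\zeta)\|u\|\|v\|;\ \lambda_0\le h\le\lambda\big]. \tag{15}$$

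Now $S_\ell\le\mathbb 1_{\mathcal A}S_\ell+\mathbb 1_{\mathcal A^c}$ and $\mathbb 1_{\mathcal A^c}=D_\alpha-\mathbb 1_{\mathcal A}D_\alpha+\mathbb 1_{\mathcal A^c}(1-D_\alpha)$. Hence $\mathsf E[S_\ell]$ is at most the sum of the right sides of (12)–(15). Let $N$, $\lambda$, $\ell$ and $\lambda_0$ tend to infinity, in that order. By (9) and (10) this sum tends to zero, a contradiction.

The statement about the whole spectrum follows from $N^{-1}\mathbb E\sum_\alpha|z_\alpha|^2\le N^{-1}\mathbb E\operatorname{Tr}HH^\dagger\le C$. ∎

In summary, for the ensemble (2) a bounded mean self-overlap is a sufficient condition for localisation, and a growing one limits the range of the Green's function. Three questions remain open. The first is the extension to sharp box distributions, since Lemma 5 uses both Gaussian hopping and the positivity of $\rho$. The second is whether bounded typical overlaps suffice in Theorem 1, which with Proposition 3 would give an equivalence. The third is whether the exponent $2p-1$ is attained at the transition, as the Thouless argument suggests.

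---

# Supplementary Material

Here we prove Lemma 5 and Proposition 3. The difficulty in Lemma 5 is that the factor $\rho(\zeta)$ in (7) hides the sites where $\zeta$ is large. We show that, after averaging over the bonds of such a site, a large resolvent column is either visible in (7) or accompanied by much larger columns at other sites. The second case can then be absorbed.

### Tail estimates

For $Z\ge0$ and $0<s\le1$, put $[Z]_s=\sup_{\lambda>0}\lambda^s\,\mathbf P(Z>\lambda)$. Integrating the tail gives

$$\mathbf E\min(1,Z/\lambda)^{3/2}\le3[Z]_s\,\lambda^{-s}. \tag{S1}$$

Set $\chi_y=0$ outside the chain. If $0\le c_r\le C\langle r\rangle^{-k}$ for $r\in\mathbb Z$, and $ks_0>1$, then

$$\Big[\sum_rc_r\chi_{x+r}\Big]_s\le C[\chi_x]_s\qquad\text{uniformly in } s\in[s_0,1]. \tag{S2}$$

This follows from the summation argument of Ref. [17]. Let $Z_r=c_r\chi_{x+r}$, so that $[Z_r]_s\le c_r^s[\chi_x]_s$. Take weights $w_r\propto\langle r\rangle^{-2}$ with sum $1/2$. If $\sum_rZ_r>\lambda$, then either some $Z_r>\lambda$, or the terms with $w_r\lambda<Z_r\le\lambda$ add up to more than $\lambda/2$. Integrating the tail gives

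$$\mathbf E[Z_r;\ w_r\lambda<Z_r\le\lambda]\le[Z_r]_s\,\lambda^{1-s}\big(1+\log(1/w_r)\big).$$

A union bound and Markov's inequality now prove (S2).

We also use the Carbery–Wright inequality [18]. For a log-concave probability density in any dimension and a nonzero polynomial $Q$ of degree at most two,

$$\mathbb P(|Q|\le t\|Q\|_{L^2})\le C\sqrt t, \tag{S3}$$

with an absolute constant. The complex-valued case follows by taking the real or imaginary part, whichever has the larger norm.

### Averaging over the bonds of one site

**Lemma S.** *Let $g$ be a standard complex Gaussian vector of dimension at least two, and let $\zeta$ be a polynomial of degree at most two in $(g,\bar g)$. For fixed vectors $l,w$ with $\|l\|=1$, and $r>0$, put*

$$X=l^\dagger g,\qquad A=g^\dagger w,\qquad \kappa=\zeta+AX,\qquad Y=r\langle\kappa\rangle/\langle\zeta\rangle.$$

*For each $T\ge1$ there is a constant $C_T$, depending only on $T$ and $\rho$, such that*

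$$\mathbb P(r|X|>\langle\zeta\rangle)\le\mathbb P(Y>T)+T^{-2}\,\mathbb E\min(1,Y^4)+C_Tr^2\,\mathbb E[\rho(\zeta)|X|^2]. \tag{S4}$$

*Proof.* Let $k=r+T$ and $B=\{|A|\le k\}$. If $r|X|>\langle\zeta\rangle$ and $Y\le T$, then $\langle\kappa\rangle<T|X|$ and $|AX|\le|\kappa|+|\zeta|<k|X|$. It therefore suffices to bound the probability of

$$B'=B\cap\{|\kappa|<T|X|\}\cap\{\min(r,T)|X|>1\}$$

by the last two terms of (S4).

Choose unitary coordinates in which $A=\|w\|\bar g_1$ and $X=c_1g_1+c_2g_2$, with $|c_1|^2+|c_2|^2=1$. Put

$$\delta=\min(1,k/\|w\|),\qquad\omega(\tau)=|c_1|\tau\delta+|c_2|.$$

Then $c\delta^2\le\mathbb P(B)\le C\delta^2$ and $\mathbb E[|X|^n\mid B]\le C_n\omega(1)^n\le2^nC_n$. Let $Q^2=\mathbb E[|\kappa|^2\mid B]$. We distinguish two cases, with a threshold $T_1=T_1(T)$ that is chosen in the first.

*Case 1: $Q\ge T_1$.* The Gaussian measure conditioned on the convex set $B$ is log-concave. Splitting at $|X|=\sqrt{T_1}$ and using (S3),

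$$\mathbb P(|\kappa|<T|X|\mid B)\le CT_1^{-1}+CT^{1/2}T_1^{-1/4}=:\varepsilon^2.$$

Also $\mathbb P(r|X|>1\mid B)\le C\min(1,r^8)$. The Cauchy–Schwarz inequality gives

$$\mathbb P(B')\le C\varepsilon\min(1,r^4)\,\mathbb P(B).$$

Given $B$, we have $|X|\le C$ with probability at least $1/2$. On that event $\langle\zeta\rangle\le Ck\langle\kappa\rangle$, so $Y\ge c\min(1,r)/T$. Hence

$$\mathbb E\min(1,Y^4)\ge cT^{-4}\min(1,r^4)\,\mathbb P(B).$$

For large enough $T_1$, we conclude that $\mathbb P(B')\le T^{-2}\,\mathbb E\min(1,Y^4)$.

*Case 2: $Q<T_1$.* Markov's inequality gives

$$\mathbb P(B')\le C\min(r,T)^2\delta^2\omega(1)^2. \tag{S5}$$

Let $\Delta_\tau=\{|g_1|\le\tau\delta,\ |g_2|\le1\}$. The function $\mathbb E[|\kappa|^2\mid g_1,g_2]$ is a nonnegative polynomial of degree at most four, and its Lebesgue average over $\Delta_1$ is at most $CT_1^2$. After rescaling $g_1$, equivalence of norms on these polynomials bounds it by $CT_1^2$ throughout $\Delta_1$.

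Choose $\tau\in(0,1]$ with $\tau\omega(\tau)=\omega(1)/k$. On $\Delta_\tau$ we have $|AX|\le k\tau\omega(\tau)\le2$. Given any $(g_1,g_2)\in\Delta_\tau$, it follows that $|\zeta|\le CT_1+2$ with probability at least $1/2$. The density $\rho$ is bounded below on that disc. Therefore

$$\mathbb E[\rho(\zeta)|X|^2]\ge c_T\int_{\Delta_\tau}|X|^2\,d^2g_1\,d^2g_2\ge c_T'\,\tau^2\delta^2\omega(\tau)^2=c_T'\,\frac{\delta^2\omega(1)^2}{k^2}.$$

Since $k\min(r,T)\le2Tr$, comparison with (S5) bounds $\mathbb P(B')$ by the last term of (S4). ∎

### From the overlap to the resolvent

We prove (8). Fix $z$ and $s_0\in[1/2,1)$ with $2ps_0>1$. The constants below are uniform in $s\in[s_0,1]$. Let $a=\|u\|^2/\langle\zeta\rangle^2$.

The event $\chi_x>\lambda$ says that $\epsilon_x$ lies in the disc of radius $\langle\zeta\rangle\sqrt{a/\lambda}$ about $\zeta$. If $a\le\lambda/4$, then $|\nabla\rho|\le C\langle\zeta\rangle^{-3}$ on this disc. In all cases, therefore,

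$$\mathbb P_{\epsilon_x}(\chi_x>\lambda)\le\pi\rho(\zeta)\|u\|^2/\lambda+C\min(1,a/\lambda)^{3/2}.$$

By (7), (S1) and the inequality $\min(1,t)\le t^s$,

$$[\chi_x]_s\le(\pi O^{\rm d})^s+C[a]_s. \tag{S6}$$

To bound $a$, write $j=\sigma g$ with $\sigma=\operatorname{diag}(\sigma_{|x-y|})_y$. Let $\xi$ be an independent standard complex Gaussian row vector on the sites other than $x$, with $\xi_x=0$. Condition on $\xi$ and on the minor, and write $\xi\Gamma\sigma=\Lambda l^\dagger$ with $\Lambda>0$ and $\|l\|=1$. We apply Lemma S with $w=\sigma\Gamma\sigma l$. Then $\xi\Gamma j=\Lambda X$, and (5) gives

$$\xi G\sigma l=\Lambda+\frac{\Lambda XA}{\zeta-\epsilon_x}=\Lambda\,\frac{\kappa-\epsilon_x}{\zeta-\epsilon_x}.$$

For any $\kappa$, the event $\{|\epsilon_x|\le1,\ |\kappa-\epsilon_x|\ge\langle\kappa\rangle/8\}$ has probability at least $c$. On this event $\|\xi G\sigma\|^2\ge cZ$, where $Z=\Lambda^2\langle\kappa\rangle^2/\langle\zeta\rangle^2$. Moreover,

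$$\mathbb E_\xi\|\xi G\sigma\|^4\le2\Big(\sum_y\sigma_{|x-y|}^2\chi_y\Big)^2.$$

Markov's inequality, (S1) and (S2) now give $[Z]_s\le C[\chi_x]_s$.

Let $\lambda\ge1$ and $r=\Lambda/\sqrt\lambda$, so that $Y^2=Z/\lambda$. If $a>2\lambda$, then $\|\Gamma j\|^2>\lambda\langle\zeta\rangle^2$. Given $H$, the inequality $|\xi\Gamma j|\ge\|\Gamma j\|$ has probability $1/e$. Hence $\mathbf P(a>2\lambda)\le e\,\mathbf P(r|X|>\langle\zeta\rangle)$.

We combine (S4) with the trivial bound $\mathbb P_g(r|X|>1)\le\min(1,2r^4)$. Using (S1) and $T^{-2s}\le T^{-1}$, we obtain

$$\mathbf P(a>2\lambda)\le\frac{C[\chi_x]_s}{T\lambda^s}+e\,\mathbf E\min\Big(1,\frac{C_T\mu}\lambda,\frac{2\Lambda^4}{\lambda^2}\Big), \tag{S7}$$

where $\mu=\Lambda^2\,\mathbb E_g[\rho(\zeta)|X|^2]$. By (7), $\mathbf E\mu=\mathbf E\,\rho(\zeta)\|\Gamma j\|^2\le O^{\rm d}$. Equations (S6) and (S7) thus imply

$$[\chi_x]_s\le C_T'(1+O^{\rm d})+CT^{-1}[\chi_x]_s, \tag{S8}$$

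with $C$ independent of $T$.

For $s<1$ the left side is finite. Indeed, $\sup_\zeta\mathbb E|\zeta-\epsilon_x|^{-2s}<\infty$, so $\mathbb E\chi_x^s$ is at most a finite multiple of $1+\mathbb E\|\Gamma\|^{2s}$. Induction on the size of principal submatrices shows that this is finite.

We can therefore fix a large $T$ and absorb the last term of (S8). Letting $s\uparrow1$ at fixed $\lambda$ proves (8).

### Tightness and the limit of large size

We prove (9) and (10). All tightness statements are under $\mathbf P_U$ and uniform in $N$. By (8), both $\chi_x$ and $\chi_x'=\|e_x^TG\|^2$ are tight.

The entries of $G$ and $\Gamma$ between sites within a fixed distance of $x$ are also tight. For diagonal entries this follows from the boundedness of $\rho$. For $m\ne n$, let $D$ be $\det(z-H)$ or the corresponding minor, viewed as a polynomial of degree at most two in $(g_{nm},\overline{g_{nm}})$. The $(m,n)$ entry of the resolvent equals $-\partial D/(\sigma_{|m-n|}D)$, where $\partial=\partial/\partial g_{nm}$. Since $\|\partial D\|_{L^2}\le C\|D\|_{L^2}$, Markov's inequality and (S3) give $\mathbb P(|\partial D|>t|D|)\le Ct^{-1/4}$.

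We next show that $q=\zeta-\epsilon_x$ is tight. Split $j=j_1+j_2$, where $j_1$ contains the bonds of length at most $k$. Since $\mathbb E\|j_2\|^2\le Ck^{1-2p}$, the event

$$\|j_2\|^2\max(\chi_x,\chi_x')\le1/16$$

has probability arbitrarily close to one for large fixed $k$. Suppose that it holds and that $|q|\ge4|z-\epsilon_x|$. The identity

$$j_1^\dagger u=z-\epsilon_x-q-q\,j_2^\dagger Ge_x$$

gives $|j_1^\dagger u|\ge|q|/2$, and likewise $|vj_1|\ge|q|/2$. By (5), $|q|\le4|j_1^\dagger(G-\Gamma)j_1|$. The right side is tight, so $q$ is tight.

It follows that $\zeta$, $\|u\|=|q|\sqrt{\chi_x}$ and $\|v\|=|q|\sqrt{\chi_x'}$ are tight. So is $\Lambda|X|=|\xi u|$. Since $X$ is a standard Gaussian independent of $\Lambda$, both $\Lambda$ and $\mu\le C\Lambda^2$ are tight.

Pass to a subsequence along which $(\zeta,\|u\|,\|v\|,\Lambda,\mu)$ converges in law, and write $\mathbf E_\infty$ for the limiting expectation. By (7) and Fatou's lemma, $\mu$ and $\rho(\zeta)\|u\|\|v\|$ are integrable in the limit. Equation (S7) with $s=1$, together with (8), gives

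$$\limsup_N\lambda\,\mathbf P_U(a>2\lambda)\le C/T+e\,\mathbf E_\infty\min(\lambda,\,C_T\mu,\,2\Lambda^4/\lambda).$$

The last term vanishes as $\lambda\to\infty$ by dominated convergence, and $T$ is arbitrary. The same holds with $v$ in place of $u$, which proves (9).

The integrand in (10) is bounded and upper semicontinuous in $(\zeta,\|u\|,\|v\|)$. The upper limit in $N$ is therefore at most $\mathbf E_\infty[\rho(\zeta)\|u\|\|v\|;\ h\ge\lambda_0]$, which tends to zero as $\lambda_0\to\infty$. This completes the proof of Lemma 5. ∎

### Overlaps of localised eigenvectors

Let $M_{mn}(z)=\mathbb E\sum_\alpha|(P_\alpha)_{mn}|^2\delta(z-z_\alpha)$. Equation (6) gives $M_{nn}\le\|\rho\|_\infty$.

For $m\ne n$, vary the single bond $H_{mn}=\overline{H_{nm}}$. A simple eigenvalue moves by

$$dz_\alpha=(P_\alpha)_{nm}\,dH_{mn}+(P_\alpha)_{mn}\,d\overline{H_{mn}}.$$

The real Jacobian is $\mathcal J_\alpha=|(P_\alpha)_{nm}|^2-|(P_\alpha)_{mn}|^2$. At fixed $z$, the equation $\det(z-H)=0$ is a pair of real equations of degree at most two in this bond. By Bézout's theorem it has at most four nondegenerate solutions. The area formula gives

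$$\mathbb E\sum_\alpha|\mathcal J_\alpha|\,\delta(z-z_\alpha)\le\frac4{\pi\sigma_{|m-n|}^2}.$$

Since $P_\alpha$ has rank one, $(P_\alpha)_{mn}(P_\alpha)_{nm}=(P_\alpha)_{mm}(P_\alpha)_{nn}$. Hence

$$|(P_\alpha)_{mn}|^2\le|\mathcal J_\alpha|+\tfrac12|(P_\alpha)_{mm}|^2+\tfrac12|(P_\alpha)_{nn}|^2,$$

and $M_{mn}\le C\langle m-n\rangle^{2p}$.

If $S_\ell(\alpha)\le1/4$, both eigenvectors have at least half their weight in a common window. Then $O_{\alpha\alpha}\le4\sum_{|m-n|<2\ell}|(P_\alpha)_{mn}|^2$. Summing the bounds on $M_{mn}$ proves Proposition 3. ∎

Finally, in both changes of variables the varied entry has modulus at least $|z|-\|H^0\|$ at a solution, where $H^0$ is $H$ with that bond or on-site energy set to zero. The densities of the entries decay rapidly, so each $M_{mn}$ is integrable over $\mathbb C$ at fixed $N$. Together with $|O_{\alpha\beta}|\le(O_{\alpha\alpha}+O_{\beta\beta})/2$, this shows that the integrals in (1) converge absolutely.
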